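# A Square-Root Law for Spectral Adjustment Scores with Gaussian Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjustment for many baseline proxies often begins by compressing them into a few scores. COMPACT uses the span of two ridge regressions, and its analysis leaves open how much accuracy a better method could gain. We study this question at each fixed distribution with $p$ Gaussian proxies of arbitrary covariance, assuming regular responses whose explained and unexplained variances are bounded away from zero. A single spectral quantity $\mathcal K$ bounds from below the squared score-space error of every rotation-invariant learner, linear or nonlinear, up to a constant factor and a remainder of order $(\log n)/n$ per score. The bound holds for other learners on average over orientations of the proxies. COMPACT with hold-out tuning has error $O(\mathcal K^{1/2})$ if $p=O(n)$ or if negative penalties are allowed. In these settings a competitor can therefore at most square its error. Examples show that squaring occurs, that COMPACT can itself square the error of separately tuned ridge regressions, and that positive penalties can fail altogether when $p\gg n$. For one Gaussian linear response and vanishing optimal risk, we prove that the best constant in the square-root law is two.

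## 1. Introduction

Confounders are often measured only through many noisy baseline variables. Investigators then compress these proxies into a few scores and adjust for the scores. Any confounding signal that the scores miss remains in the comparison between treatment levels.

Strobl (2026) proposed COMPACT for this task. At a given penalty, its score space is the span of two ridge regressions, one for treatment and one for the treatment-residualized outcome. The penalty is chosen by how much this span explains in held-out data. Theorem 3 of that paper bounds the recovery error from above. Its Theorem 2 shows that span-based tuning can outperform separate tuning, under high-level conditions on two candidate penalties. Neither result says how large that gain can be, or how much more another learner could gain. There is reason to expect a large gap, because ridge regression can be polynomially worse than gradient descent (Wu et al., 2025).

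We show that both gains obey the same limit. Ridge regression performs poorly only when the signal lies in directions that are hard to distinguish from many others, and every learner that does not know the orientation of the proxies pays for such directions. Our proof develops the equivariant Cramér–Rao method of Wahl (2021). Earlier comparisons at a fixed distribution, including those of Kim et al. (2026) and Dang et al. (2027), restrict the competitor to a class of spectral filters. Supplementary Materials S1 discusses this work.

We make five contributions, all for Gaussian proxies. The first two require the response conditions in Assumption 1.

(a) We bound the error of every score learner from below, at every covariance and signal, after averaging over orientations. No averaging is needed for rotation-invariant learners (Section 4).

(b) We show that hold-out COMPACT and separately tuned ridge both achieve the square root of this bound when $p=O(n)$ or penalties may be negative (Section 5.1).

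(c) We construct examples in which the upper bounds are attained, and identify models in which the lower bound is attained (Section 5.2).

(d) We find the sharp asymptotic constant for one Gaussian linear response, with no condition on the signal-to-noise ratio (Section 6.1).

(e) We derive a lower bound on the bias of score adjustment in a linear model with one confounder, and match it under isotropic proxy noise, up to a remainder of order $(\log n)/n$ per score (Section 6.2).

## 2. Motivating Example

Let $z_1,\ldots,z_{q+3},\varepsilon_T,\varepsilon_Y$ be independent standard normal variables. The first three form the latent state. Let the proxy vector $X$ be any fixed rotation of $(z_1,z_2,\sqrt2z_3,\sqrt\ell z_4,\ldots,\sqrt\ell z_{q+3})$, and let

$$
T=z_1+\varepsilon_T,\qquad Y=z_1+z_2+\chi z_3+\varepsilon_Y,\qquad \chi\in\{0,1\}. \tag{1}
$$

The adjustment plane is spanned by $z_1$ and $z_2+\chi z_3$. For fixed $0<\alpha<1$ and nonzero $\beta>-\alpha/2$, set

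$$
q=\lceil n^{1+\beta}\rceil,\qquad \ell=n^{-(\alpha+\beta)/2}. \tag{2}
$$

Take $\alpha=4/5$ and $\beta=-1/5$, so that there are fewer proxies than observations. When $\chi=0$, separately tuned ridge recovers the plane with squared error of order $n^{-2/5}$, whereas COMPACT achieves $n^{-4/5}$. Ridge shrinks both signal directions equally, so COMPACT can use a large penalty without distorting the span.

When $\chi=1$, the outcome signal involves two different eigenvalues, and a large penalty tilts the plane. COMPACT then has error of order $n^{-2/5}$, whereas a combination of two penalties achieves $n^{-4/5}$. Theorem 3 proves these claims. Theorem 2 shows that the exponent can never more than double.

## 3. Setup and notation

### 3.1. Observed data and score-space target

We observe independent copies of $(Y,T,X)$, with known means that have been subtracted. We assume $X\sim N(0,\Sigma)$, where $\Sigma$ is positive definite with eigenvalues $\lambda_1,\ldots,\lambda_p$. Let $z=(z_1,\ldots,z_p)^\top$ contain the standardized principal components. We write $\|\cdot\|$ for the $L_2$ norm of a random variable or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm.

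Let $W_1$ be the standardized treatment and $W_2$ the standardized residual from the population linear regression of $Y$ on $T$. Let $g(W)$ denote the best linear predictor of $W$ from $X$. Put $g_k=g(W_k)$, $e_k=W_k-g_k$ and $\mathcal G=\operatorname{span}(g_1,g_2)$. The error of a space $\mathcal S$ of functions of $X$ is

$$
L(\mathcal S)=\sum_{k=1}^2\|(I-P_{\mathcal S})g_k\|^2\le2,
$$

where $P_{\mathcal S}$ is the $L_2$-orthogonal projection.

This error corresponds to the distance $\operatorname{dist}(\mathcal G,\mathcal S)=\|P_{\mathcal G}-P_{\mathcal S}\|$ used by Strobl (2026). If the Gram matrix of $(g_1,g_2)$ has smallest eigenvalue $\Delta>0$ and $\dim\mathcal S\le2$, then

$$
\Delta\operatorname{dist}^2(\mathcal G,\mathcal S)\le L(\mathcal S)\le2\operatorname{dist}^2(\mathcal G,\mathcal S). \tag{3}
$$

In that paper's working model, a two-dimensional $\mathcal G$ is the best linear reconstruction of the latent adjustment plane. Thus $L$ measures the part of the recovery error that depends on the learner.

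**Assumption 1.** *For a constant $M\ge2$, the following conditions hold.*

*(a) **Regular responses.** Given $z$, the responses have a positive density $\pi(w\mid z)$, with respect to a fixed $\sigma$-finite measure, that is continuously differentiable in $z$. The gradient $u=\nabla_z\log\pi(W_1,W_2\mid z)$ satisfies $\|h^\top u\|_{L_4}\le M$ for all unit vectors $h$.*

*(b) **Tails, noise and signal.** For $k=1,2$, we have $\mathbb E\exp(W_k^2/M^2)\le2$ and $\|g_k\|\ge1/M$. Also $\|h_1e_1+h_2e_2\|\ge|h|/M$ for all $h\in\mathbb R^2$.*

**Remark.** The responses need not be Gaussian or linear in $X$. For example, part (a) holds for a logistic treatment and a Gaussian linear outcome with heterogeneous effects, driven by a standardized latent state that is jointly Gaussian with $X$. In that case $u$ is a contraction of the conditional mean of the corresponding gradient in the latent state. The bounds on $\|g_k\|$ require COMPACT's two dependence relations to be linearly detectable with a margin. There is no condition on $p$ or on the spectrum.

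Throughout, $n\ge2$, and $c,C$ are positive constants that depend at most on $M$.

### 3.2. Learners

A *learner* is a measurable, possibly randomized rule that maps at most $2n$ observations to $d\ge1$ square-integrable scores. The scores may be nonlinear. For an orthogonal matrix $Q$, run the learner on $(Y_i,T_i,QX_i)$ and evaluate its scores at $QX$. Denote their span by $\widehat{\mathcal S}^Q$. The learner's risk is

$$
\mathcal R=\mathbb E\,L(\widehat{\mathcal S}^Q),
$$

where $Q$ is uniformly distributed and independent of the data. The learner may be designed with full knowledge of the law of $(Y,T,X)$, but it is not told $Q$.

A learner is *rotation invariant* if the law of $\widehat{\mathcal S}^Q$ is the same for every $Q$. Then $\mathcal R$ is its ordinary risk at the given distribution. Examples include COMPACT, principal component regression, partial least squares, radial-kernel methods, and neural networks trained by gradient descent from an isotropic Gaussian initialization.

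### 3.3. Spectral quantities

For $\kappa>0$, define

$$
F_\kappa=\Sigma(\Sigma+\kappa I)^{-1},\qquad v(\kappa)=\frac{\operatorname{tr}F_\kappa^2}{n},\qquad \eta(\kappa)=\kappa\Big(1-\frac{\operatorname{tr}F_\kappa}{n}\Big).
$$

Let $\omega_j=\sum_k\{\mathbb E(z_jW_k)\}^2$ be the squared multiple correlation of $z_j$ with $(T,Y)$. The quantity that governs our results is

$$
\mathcal K=\sum_{j=1}^p\omega_j\min\{1,v(\lambda_j)\}. \tag{4}
$$

Roughly, $nv(\lambda_j)$ counts the components with variance above $\lambda_j$, together with a discounted number of those below it. Since $v(\lambda_j)\ge1/(4n)$, Assumption 1 gives $c/n\le\mathcal K\le2$.

## 4. A Lower Bound for Every Learner

**Theorem 1.** *Suppose $X$ is Gaussian and Assumption 1(a) holds. Every learner with $d$ scores satisfies*

$$
\mathcal R\ge c\,\mathcal K-C\,\frac{d\log n}{n}.
$$

**Remark.** All proofs appear in Supplementary Materials S2. The theorem involves no worst case over signals or spectra. It applies even to a learner that knows every eigenvalue and the signal carried by every component. Additional scores do not reduce the bound until their number approaches $n\mathcal K/\log n$. A method that exploits the given coordinates, such as the lasso, may beat the bound at a favourable orientation, but not on average.

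## 5. COMPACT and the Square-Root Law

### 5.1. Cross-validated score spaces

Split $2n$ observations into training and validation samples of size $n$. For the training matrix $\mathbf X$ and a response vector $\mathbf W$, the ridge fit is

$$
\widehat g_\eta(W)=X^\top\mathbf X^\top(\mathbf X\mathbf X^\top+n\eta I)^{-1}\mathbf W.
$$

COMPACT's score space is $\widehat{\mathcal S}_\eta=\operatorname{span}\{\widehat g_\eta(T),\widehat g_\eta(Y)\}$. We consider two sets of penalties. The *positive* set is $(0,\infty)$, as in Strobl (2026). The *signed* set contains all $\eta$ for which $\mathbf X\mathbf X^\top+n\eta I$ is positive definite. They coincide when $p<n$.

COMPACT maximizes the validation criterion

$$
R^2(T\sim\widehat{\mathcal S}_\eta)\;R^2(Y\sim\widehat{\mathcal S}_\eta\mid T) \tag{5}
$$

over the chosen set, where the second factor is a partial $R^2$. Call the result $\widehat{\mathcal S}_{\rm C}$.

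Separate tuning fits $T$ and $Y-\widehat\delta T$, where $\widehat\delta$ is the training regression coefficient. It chooses each penalty by validation squared error and returns the span $\widehat{\mathcal S}_{\rm sep}$ of the two fits. In both procedures, it suffices to optimize within a factor $1+1/n$.

**Theorem 2.** *Suppose $X$ is Gaussian and Assumption 1 holds.*

*(a) With probability at least $1-C/n$, every penalty $\eta$ in the chosen set satisfies*

$$
L(\widehat{\mathcal S}_{\rm C})\le C\{L(\widehat{\mathcal S}_\eta)+(\log n)/n\}.
$$

*(b) For both $\widehat{\mathcal S}=\widehat{\mathcal S}_{\rm C}$ and $\widehat{\mathcal S}=\widehat{\mathcal S}_{\rm sep}$,*

$$
\mathbb E L(\widehat{\mathcal S})\le
\begin{cases}
C\mathcal K^{1/2} & \text{with signed penalties},\\
C\{\mathcal K^{1/2}+(p/n)\mathcal K\} & \text{with positive penalties}.
\end{cases}
$$

*(c) Suppose penalties are signed or $p\le Mn$. For both procedures and every learner with $d$ scores and risk $\mathcal R$,*

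$$
\mathbb E L(\widehat{\mathcal S})\le C\Big(\mathcal R+\frac{d\log n}{n}\Big)^{1/2}.
$$

**Remark.** Part (c) answers both questions from the Introduction. An arbitrary competitor can at most square the error of COMPACT. Taking the competitor to be COMPACT shows that span-based tuning can at most square the error of separate tuning.

The theorem also characterizes consistency. Along a sequence with fixed $M$, some learner with $d=o(n/\log n)$ has $\mathcal R\to0$ if and only if $\mathcal K\to0$, and signed COMPACT is then consistent. Kernel or neural extensions therefore cannot enlarge the set of learnable adjustment spaces in this model. Part (a) covers the entire penalty path and needs no assumption on cross-validation concentration.

### 5.2. Sharpness

The lower bound is attained when the signal involves few distinct eigenvalues, as in a factor model with a bounded number of factors and isotropic noise.

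**Proposition 1.** *Under the conditions of Theorem 2, suppose the components with $\omega_j>0$ have $m$ distinct eigenvalues. Suppose the smallest of these, $\mu$, carries total weight at least $1/M$. Then a linear combination of ridge fits at $m$ penalties, determined by the spectrum and these eigenvalues, gives a rotation-invariant learner with two scores and $\mathcal R\le C_m\mathcal K$.*

*If $m=1$, signed COMPACT satisfies $\mathbb E L(\widehat{\mathcal S}_{\rm C})\le C\{\mathcal K+(\log n)/n\}$. The same holds with positive penalties if $\operatorname{tr}F_\mu<n$.*

Both terms of the upper bound are also attained.

**Theorem 3.** *Consider (1)–(2) with positive penalties as $n\to\infty$. Then $\mathcal K\asymp n^{-\alpha}$, and the best risk among learners with two scores has the same order.*

*(a) If $\chi=1$, then with probability tending to one,*

$$
\inf_{\eta>0}L(\widehat{\mathcal S}_\eta)\ge c\min\{1,\;n^{-\alpha/2}+n^{\beta-\alpha}\}.
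$$

*(b) If $\chi=0$ and $\beta<\alpha/2$, then*

$$
\mathbb E L(\widehat{\mathcal S}_{\rm C})\asymp n^{-\alpha},\qquad \mathbb E L(\widehat{\mathcal S}_{\rm sep})\asymp n^{-\alpha/2}.
$$

**Remark.** For $\beta<0$, the two penalty sets coincide, so the exponent $1/2$ is optimal for signed penalties as well. For $\beta\ge\alpha$ and $\chi=1$, COMPACT is inconsistent at every positive penalty, although signed COMPACT is consistent. Thus the freedom to recalibrate within a span does not replace negative regularization.

## 6. Further Theoretical Results

### 6.1. The sharp constant

Consider one response $W=\theta^\top z+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. Using $n$ observations, define

$$
R^*=\inf_{\widehat f}\frac{\mathbb E\|\widehat f^Q-g(W)\|^2}{\sigma^2},\qquad
R_{\rm ridge}=\mathbb E\min\Big\{1,\inf_\eta\frac{\|\widehat g_\eta(W)-g(W)\|^2}{\sigma^2}\Big\}.
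$$

The first infimum ranges over all predictors, with the orientation hidden as in Section 3.2. The second ranges over signed penalties.

**Theorem 4.** *Along any sequence of Gaussian linear models with $n\to\infty$ and $R^*\to0$,*

$$
R_{\rm ridge}\le\{2+o(1)\}\{(R^*)^{1/2}+n^{-1}\}.
$$

*The constant $2$ cannot be reduced.*

**Remark.** The dimension, spectrum and signal-to-noise ratio are unrestricted. The upper bound is attained by a deterministic penalty that depends on the model. The sharpness example allows ridge to choose its penalty with hindsight.

### 6.2. Bias of downstream score adjustment

Let a standard normal confounder $U$ be jointly Gaussian with $X$, with $\operatorname{var}(U\mid X)=(1+s)^{-1}$ and $s\ge1$. Let $T=U+\varepsilon_T$ and $Y=\gamma T+U+\varepsilon_Y$, with independent standard normal errors. For a fixed score space, let $\gamma(\mathcal S)$ be the coefficient of $T$ in the population regression of $Y$ on $T$ and $\mathcal S$.

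**Corollary 1.** *In this model, every learner with $d$ scores satisfies*

$$
\mathbb E|\gamma(\widehat{\mathcal S}^Q)-\gamma|\ge c(s^{-1}+\mathcal K)-Cd(\log n)/n.
$$

*If $\operatorname{var}(X\mid U)=I$, then $\mathcal K\asymp\min\{1,n^{-1}+p/(ns^2)\}$, and signed COMPACT satisfies*

$$
\mathbb E|\gamma(\widehat{\mathcal S}_{\rm C})-\gamma|\le C\{s^{-1}+\mathcal K+(\log n)/n\}.
$$

**Remark.** Theorem 4 of Strobl (2026) bounds the causal error by the recovery distance in a more general model. Here the bias has the order of the squared distance, and no learned representation with few scores reduces it further. The corollary concerns adjustment in fresh data. It does not restrict estimators that correct the remaining bias by other means.

## 7. Discussion

For Gaussian proxies and regular responses, the best achievable score-space error lies between constant multiples of $\mathcal K$ and $\mathcal K^{1/2}$, up to a small remainder. COMPACT can lie at either end. It is optimal when the signal occupies one eigenvalue, and it can lose a square root as soon as the signal occupies two. The results suggest allowing negative penalties when proxies outnumber observations, and combining several penalties when factor strengths differ.

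The analysis has limitations. Gaussian proxies enter both bounds. We analyse one hold-out split with known means, whereas the original implementation uses five-fold cross-validation on a grid. Outside the setting of Proposition 1, we have not determined where the optimal risk lies between the two bounds.

# Supplementary Materials

## S1. Related Work

Several papers compare ridge regression with particular competitors at a fixed distribution. With fixed design, it can be arbitrarily worse than principal component regression (Dhillon et al., 2013). With random design, gradient descent dominates it and can be polynomially better (Wu et al., 2025). Principal component regression in turn dominates all monotone spectral filters (Kim et al., 2026). Our results bound how large such gaps can be against all rotation-invariant learners.

The closest lower bounds in regression are those of Dang et al. (2027), who identify a cost of learning eigendirections under isotropic measurement error. Their bound for all estimators is minimax over source balls. Their fixed-instance result covers deterministic spectral estimators under a two-sided source condition. Theorem 1 holds at a fixed instance for all learners, with no source or spectral condition. Ng (2004) proved worst-case lower bounds from rotation invariance, and Dicker (2016) established asymptotic optimality of ridge for isotropic Gaussian designs.

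We borrow several techniques. Wahl (2021) derived Cramér–Rao bounds for principal subspaces by differentiating along rotations. Lemma 1 extends this idea to responses and a test point, which allows nonlinear predictors. Our conversion of a span into a predictor uses the leverage-based construction of Vovk (2001) and Forster & Warmuth (2002).

The map $\eta(\kappa)$ is standard in ridge theory (Cheng & Montanari, 2024). Lemma 2 uses the spectral splitting of Tsigler & Bartlett (2023), who also exhibited benefits of negative penalties, as did Kobak et al. (2020). Combining penalties to cancel shrinkage is classical extrapolation (Hämarik et al., 2007).

## S2. Proofs

We use coordinates in which $\Sigma$ is diagonal and identify $\theta^\top z$ with $\theta$. We may take $n$ larger than a constant in the upper bounds, because $L\le2$ and $\mathcal K\ge c/n$. We use the following standard facts (Vershynin, 2018, Chapters 2, 4 and 7).

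- The singular values of an $n\times m$ standard Gaussian matrix with $m\le n$ lie within $\sqrt m+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$.
- For a standard Gaussian matrix $Z$ with $n$ rows and diagonal $D\succeq0$, Bernstein's inequality and a net give, with probability at least $1-2e^{-n}$,

$$
\|ZDZ^\top-(\operatorname{tr}D)I\|\le C\{(n\operatorname{tr}D^2)^{1/2}+n\|D\|\}. \tag{6}
$$

- The sample covariance of $n$ independent isotropic sub-Gaussian vectors in dimension at most $n+4$ has norm at most $C$, with probability at least $1-2e^{-n}$.

### S2.1. Theorem 1

*Proof.* Fix $k$ and write $g_k=\theta^\top z$. We first convert the learned span into a predictor. Draw independent $X_0',\ldots,X_n'\sim N(0,\Sigma)$ and auxiliary responses $y_i=g_k(X_i')+N(0,1)$. Let $H$ project $\mathbb R^{n+1}$ onto the span of the learned scores evaluated at these points, and set $f=\sum_{i\ge1}H_{0i}y_i$.

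Write $\mathbf g=(g_k(X_i'))_i$. Exchangeability, $0\le H_{ii}\le1$ and $\operatorname{tr}H\le d$ give

$$
\begin{aligned}
\mathbb E\{f-g_k(X_0')\}^2
&=\frac{\mathbb E|Hy-\operatorname{diag}(H)y-\mathbf g|^2}{n+1}\\
&\le\frac{2\{\mathbb E|(I-H)\mathbf g|^2+d+d\,\mathbb E\max_i y_i^2\}}{n+1}\\
&\le2\,\mathbb E\|(I-P_{\widehat{\mathcal S}^Q})g_k\|^2+\frac{Cd\log n}{n}.
\end{aligned}\tag{7}
$$

Average $f$ over $Q$ and the learner's randomization. By Jensen's inequality, the left side does not increase. The result is a rotation-invariant function of $X_0'$ and at most $3n$ observations. The auxiliary observations also satisfy Assumption 1(a), because $|\theta|\le1$.

We now apply Lemma 1 below. Hölder's inequality gives

$$
\Big\|\sum_{j\ne l}a_{jl}s_{ijl}\Big\|^2\le(1+3M)^2\sum_{j\ne l}a_{jl}^2(1+r_{jl})^2.
$$

Hence the denominator in (8) is at most $\sum_jb_j^2+C_1n\sum_{j\ne l}a_{jl}^2(1+r_{jl})^2$ for a constant $C_1\ge1$. Put

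$$
V_j=\sum_{l\ne j}(1+r_{jl})^{-2}=nv(\lambda_j)-\tfrac14,\qquad
a_{jl}=\frac{\theta_j(1+r_{jl})^{-2}}{V_j+C_1n}.
$$

Both this upper bound and $\sum_j\theta_jb_j$ then equal $\sum_j\theta_j^2V_j/(V_j+C_1n)$. The left side of (7) is therefore at least this sum, which is at least

$$
c\sum_j\theta_j^2\Big[\min\{1,v(\lambda_j)\}-\frac1{4n}\Big].
$$

Summing over $k$ proves the theorem. ∎

**Lemma 1.** *Consider $N$ independent observations with proxies $X_i\sim N(0,\Sigma)$. Suppose each satisfies Assumption 1(a) for some finite constant, with gradient $u_i$. Let $X_0\sim N(0,\Sigma)$ be independent of them. Let $f$ be a function of the responses and $X_0,\ldots,X_N$ that is unchanged by a common rotation of the $X_i$. For $j\ne l$, put*

$$
r_{jl}=\lambda_j/\lambda_l,\qquad s_{ijl}=(1-r_{jl})z_{ij}z_{il}+r_{jl}z_{ij}u_{il}-z_{il}u_{ij}.
$$

*For any $\theta$ and real numbers $a_{jl}$, with $b_j=\sum_{l\ne j}a_{jl}$ and $0/0=0$,*

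$$
\mathbb E(f-\theta^\top z_0)^2\ge
\frac{\big(\sum_j\theta_jb_j\big)^2}
{\sum_jb_j^2+2\sum_{j\ne l}a_{jl}^2(1-r_{jl})^2+\sum_{i=1}^N\sum_l\big\|\sum_{j\ne l}a_{jl}s_{ijl}\big\|^2}. \tag{8}
$$

*Proof.* We may assume $f\in L_2$. Let $\Pi$ be the joint density, and consider

$$
\mathcal D=\sum_{i=0}^N\Big(r_{jl}z_{ij}\frac{\partial}{\partial z_{il}}-z_{il}\frac{\partial}{\partial z_{ij}}\Big).
$$

In the proxy coordinates, this is $r_{jl}^{1/2}$ times the generator of simultaneous rotations in the $(j,l)$ plane. Its flow $\Phi_t$ therefore preserves $f$ and Lebesgue measure. Differentiation gives $\mathcal D(z_{0l}\Pi)=\Psi_{jl}\Pi$, where

$$
\Psi_{jl}=z_{0j}+(1-r_{jl})z_{0j}(z_{0l}^2-1)+z_{0l}\sum_{i=1}^Ns_{ijl}\in L_2.
$$

Multiply the identity

$$
(z_{0l}\Pi)\circ\Phi_1-z_{0l}\Pi=\int_0^1(\Psi_{jl}\Pi)\circ\Phi_t\,dt
$$

by $f$ and integrate. The left side gives zero and the right side gives $\mathbb E(f\Psi_{jl})$. Cauchy–Schwarz justifies the interchange of integrals. The same argument for one observation, with $f=1$ and without the factor $z_{0l}$, gives $\mathbb Es_{ijl}=0$.

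Let $\Psi=\sum_{j\ne l}a_{jl}\Psi_{jl}$. The variables $z_{0j}$ and $z_{0j}(z_{0l}^2-1)$ are orthogonal Hermite polynomials. The remaining terms are orthogonal to them, and across pairs $(i,l)$, by independence. Thus $\mathbb E\Psi^2$ is the denominator in (8), and $\mathbb E\{(\theta^\top z_0-f)\Psi\}=\sum_j\theta_jb_j$. Cauchy–Schwarz completes the proof. ∎

### S2.2. Theorem 2

*Proof of (a).* Work on the event in Lemma 3 below, with $\delta=C\{(\log n)/n\}^{1/2}$. Write $\|\cdot\|_n$ for the validation norm. For orthogonal $e,f\in\mathcal V_\eta$, expanding the square gives

$$
\tfrac12\|f\|^2-4\delta^2\|e\|^2\le\|e+f\|_n^2-\|e\|_n^2\le2\|f\|^2+4\delta^2\|e\|^2. \tag{9}
$$

Let $h$ be the projection of $W_2$ onto the span of $W_1$ and all linear functions of $X$. Then $h=g_2+t_0e_1$ with $|t_0|\le M$. For $\mathcal S=\widehat{\mathcal S}_\eta$, define

$$
L_1=\|(I-P_{\mathcal S})g_1\|^2,\qquad
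L_2=\min_t\big\{\|(I-P_{\mathcal S})(g_2-tg_1)\|^2+(t-t_0)^2\|e_1\|^2\big\}.
$$

Thus $L_2$ is the squared distance from $h$ to $\mathcal S+\mathbb RW_1$. Taking $t=t_0$ gives $L_2\le CL(\mathcal S)$. Since $L_2\le1$, the minimizer satisfies $|t|\le2M$. Hence $\|(I-P_{\mathcal S})g_2\|\le L_2^{1/2}+2ML_1^{1/2}$, and so $L_1+L_2\asymp L(\mathcal S)$.

Let RSS denote the validation residual mean square. Put

$$
\widehat L_1=\operatorname{RSS}(W_1\mid\mathcal S)-\|e_1\|_n^2,\qquad
\widehat L_2=\operatorname{RSS}(W_2\mid W_1,\mathcal S)-\|W_2-h\|_n^2.
$$

By (9), $L_k/2-4\delta^2\le\widehat L_k\le2L_k+4\delta^2$. Up to a positive factor that does not depend on $\eta$, criterion (5) equals

$$
(1-\widehat L_1/A_1)(1-\widehat L_2/A_2),
$$

where $A_1=\|W_1\|_n^2-\|e_1\|_n^2$ and $A_2=\operatorname{RSS}(W_2\mid W_1)-\|W_2-h\|_n^2$. Here $A_1=\|g_1\|^2+O(\delta)$ and $A_2=\|h\|^2+O(\delta)$, so both lie in $[c,C]$.

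Each factor lies in $[0,1+C\delta^2]$. Fix a candidate $\eta$ and put $x=L(\widehat{\mathcal S}_\eta)+\delta^2$. Its product is at least $1-Cx$, and hence so is the selected product, after enlarging $C$. Each selected factor is then at least $1-Cx$. It follows that $\widehat L_k\le Cx$ at the selected penalty, which proves (a).

*Proof of (b) and (c).* Define the shrinkage error $B(\kappa)=\sum_j\omega_j\{\kappa/(\lambda_j+\kappa)\}^2$. The inequality $\kappa(\lambda_l+\lambda_j)\le(\lambda_j+\kappa)(\lambda_l+\kappa)$ gives

$$
\Big(\frac{\kappa}{\lambda_j+\kappa}\Big)^2v(\kappa)\le v(\lambda_j).
$$

Therefore $B(\kappa)\le\mathcal K/t$ whenever $v(\kappa)=t\le1$. The function $v$ decreases from $p/n$ to zero. If $p/n\le t$, any sufficiently small $\kappa$ has $B(\kappa)\le\mathcal K/t$. For every $t\in(0,1]$, there is thus a $\kappa$ with $v(\kappa)\le t$ and $B(\kappa)\le\mathcal K/t$.

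Let $c_0$ be the constant in Lemma 2. For signed penalties, take $t=\min(c_0,\mathcal K^{1/2})$. For positive penalties, take $t=\min\{c_0,\mathcal K^{1/2},n/(2p)\}$. In the second case, $(\operatorname{tr}F_\kappa)^2\le pnt<n^2$, so $\eta(\kappa)>0$. Lemma 2 gives

$$
\mathbb E\Big[\sum_k\|\widehat g_{\eta(\kappa)}(W_k)-g_k\|^2;\mathcal E\Big]\le C(t+\mathcal K/t). \tag{10}
$$

The right side has the order claimed in (b). The sum bounds $L(\widehat{\mathcal S}_{\eta(\kappa)})$, so part (a) proves the result for COMPACT. The remainder and the exceptional events contribute at most $C(\log n)/n\le C\mathcal K^{1/2}$.

For $W\in\operatorname{span}(W_1,W_2)$, apply (9) with $e=W-g(W)$. Its squared-error penalty $\widehat\eta$ satisfies

$$
\|\widehat g_{\widehat\eta}(W)-g(W)\|^2\le C\inf_\eta\|\widehat g_\eta(W)-g(W)\|^2+C\delta^2\|W\|^2. \tag{11}
$$

Separate tuning uses multiples of $W_1$ and $W_2-\widehat tW_1$, where $\widehat t$ is the training regression coefficient of $W_2$ on $W_1$. Chebyshev's inequality gives $|\widehat t|\le1$ with probability at least $1-C/n$. Linearity of the fits, (10) and (11) now prove (b) for separate tuning. Part (c) follows from (b), Theorem 1 and $\mathcal K\le2$. ∎

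**Lemma 2.** *There is an absolute $c_0\in(0,1)$ with the following property. Suppose $v=v(\kappa)\le c_0$ and $n\ge1/c_0$. Put $F=F_\kappa$ and $\tau=(v+1/n)^{1/4}$. There is an event $\mathcal E$, determined by $\mathbf X$ and of probability at least $1-Ce^{-c\sqrt n}$, on which $\eta(\kappa)$ is a signed penalty.*

*For any response $W\in L_4$ with $g(W)=\theta^\top z$, define*

$$
r=W-z^\top F\theta,\qquad \bar\theta=(I-F)\theta,\qquad \zeta_i=z_ir_i-\bar\theta,\qquad \xi=n^{-1}\textstyle\sum_i\zeta_i.
$$

*The coefficient vector $\widehat\theta$ of $\widehat g_{\eta(\kappa)}(W)$ satisfies*

$$
\mathbb E\big[|\widehat\theta-F\theta-F\xi|^2;\mathcal E\big]\le C\tau^2v\|r\|_{L_4}^2,\qquad
\mathbb E|F\xi|^2\le\sqrt3\,v\|r\|_{L_4}^2.
$$

*The constants are absolute.*

*Proof.* Rescale so that $\|r\|_{L_4}=1$; the case $r=0$ is covered by the same bounds. The $\zeta_i$ are centered, and each coordinate has variance at most $\sqrt3$. This proves the second bound.

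Put $D=\Sigma/\kappa$. Use the subscript h for coordinates with $D_{jj}>\tau$, and t for the rest. There are at most $4nv/\tau^2\le4n\tau^2$ coordinates of the first type. Also

$$
\|D_{\rm t}\|\le\tau,\qquad \operatorname{tr}D_{\rm t}^2\le4nv,\qquad
|\operatorname{tr}F-\operatorname{tr}D_{\rm t}|\le\operatorname{tr}F_{\rm h}+\operatorname{tr}D_{\rm t}^2\le6nv/\tau.
$$

Let $Z$ have rows $z_i^\top$. Put $G=Z_{\rm h}/\sqrt n$ and $A=Z_{\rm t}D_{\rm t}Z_{\rm t}^\top/n+(1-\operatorname{tr}F/n)I$. Let $\mathcal E$ be the event that

$$
\|G^\top G-I\|+\|A-I\|+\|D_{\rm t}Z_{\rm t}^\top\|/\sqrt n\le C\tau.
$$

The singular-value bound and (6), applied to $D_{\rm t}$ and $D_{\rm t}^2$, give the stated probability, since $n\tau^2\ge\sqrt n$. On $\mathcal E$, the matrix $\{\mathbf X\mathbf X^\top/n+\eta(\kappa)I\}/\kappa=A+GD_{\rm h}G^\top$ is positive definite.

Write $(A+GD_{\rm h}G^\top)^{-1}\mathbf W=\mathbf r+\sqrt n\,a$ and $\Delta=\widehat\theta-F\theta$. We have $\widehat\theta=DZ^\top(\mathbf r+\sqrt n\,a)/n$ and $D\bar\theta=F\theta$. The ridge equations therefore become

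$$
D_{\rm h}^{-1}\Delta_{\rm h}=\xi_{\rm h}+G^\top a,\qquad
G\Delta_{\rm h}+Aa=b,\qquad
\Delta_{\rm t}=D_{\rm t}\xi_{\rm t}+D_{\rm t}Z_{\rm t}^\top a/\sqrt n, \tag{12}
$$

where $\sqrt n\,b=(\operatorname{tr}F/n)\mathbf r-Z_{\rm t}D_{\rm t}\xi_{\rm t}$. Split $b=b'+b''$ with

$$
\sqrt n\,b_i'=-\frac1n\sum_{j\ne i}z_{i,\rm t}^\top D_{\rm t}\zeta_{j,\rm t},\qquad
\sqrt n\,b_i''=\frac{(\operatorname{tr}F-z_{i,\rm t}^\top D_{\rm t}z_{i,\rm t})r_i+z_{i,\rm t}^\top D_{\rm t}\bar\theta_{\rm t}}{n}.
$$

Independence and $\mathbb E|D_{\rm t}\zeta_{1,\rm t}|^2\le Cnv$ give $\mathbb E|b'|^2\le Cv$. Hölder's inequality, $|\bar\theta|\le1$ and the Gaussian bound $\|z_{\rm t}^\top D_{\rm t}z_{\rm t}-\operatorname{tr}D_{\rm t}\|_{L_4}^2\le Cnv$ give

$$
\mathbb E|b''|^2\le C(v^2/\tau^2+v/n)\le C\tau^2v.
$$

Next,

$$
F_{\rm h}G^\top b'=-n^{-2}\sum_{i\ne j}F_{\rm h}z_{i,\rm h}z_{i,\rm t}^\top D_{\rm t}\zeta_{j,\rm t}.
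$$

Each summand has conditional mean zero given either of its two observations. Summands from different unordered pairs are thus uncorrelated, and

$$
\mathbb E|F_{\rm h}G^\top b'|^2\le2n^{-2}\operatorname{tr}F_{\rm h}^2\;\mathbb E|D_{\rm t}\zeta_{1,\rm t}|^2\le Cv^2.
$$

Eliminating $a$ from (12) and using $D_{\rm h}^{-1}+I=F_{\rm h}^{-1}$ gives

$$
\Delta_{\rm h}=\{I+F_{\rm h}(G^\top A^{-1}G-I)\}^{-1}(F_{\rm h}\xi_{\rm h}+F_{\rm h}G^\top A^{-1}b).
$$

On $\mathcal E$, it follows that $|\Delta_{\rm h}|+|a|\le C(|F\xi|+|b|)$. Since $|(D_{\rm t}-F_{\rm t})\xi_{\rm t}|\le\tau|F\xi|$, we obtain

$$
|\Delta-F\xi|\le C\{\tau|F\xi|+\tau|b|+|b''|+|F_{\rm h}G^\top b'|\}.
$$

The preceding moment bounds and $v\le\tau^2$ complete the proof. ∎

**Lemma 3.** *Let $\mathcal V_0=\operatorname{span}(W_1,W_2,g_1,g_2)$ and $\mathcal V_\eta=\mathcal V_0+\widehat{\mathcal S}_\eta$. Under Assumption 1(b), with probability at least $1-C/n$,*

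$$
|\langle f,f'\rangle_n-\langle f,f'\rangle|\le C\{(\log n)/n\}^{1/2}\|f\|\|f'\|
$$

*for all signed penalties $\eta$ and all $f,f'\in\mathcal V_\eta$.*

*Proof.* Condition on the training sample. All the spaces lie in $\mathcal V=\mathcal V_0+\operatorname{span}(X_i^\top X:i\le n)$, whose dimension is at most $n+4$. Each element is an orthogonal sum of a Gaussian variable and a combination of $e_1,e_2$. By Assumption 1(b), its sub-Gaussian norm is at most $C$ times its $L_2$ norm. Hence $\|f\|_n\le C\|f\|$ on $\mathcal V$, with probability at least $1-2e^{-n}$.

Define

$$
f_k(\eta)=\det(\mathbf X\mathbf X^\top+n\eta I)(I-P_{\mathcal V_0})\widehat g_\eta(W_k),\qquad
f_3=\|f_1\|^2f_2-\langle f_1,f_2\rangle f_1.
$$

These are polynomial curves of degree less than $3n$. By Gram–Schmidt, each $\mathcal V_\eta$ has an orthonormal basis drawn from a fixed basis of $\mathcal V_0$ and the normalized nonzero values of the three curves.

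For any such curve $f$, each coordinate of $f/\|f\|$ is monotone on each of at most $Cn$ intervals. Indeed, the numerator of its derivative is a polynomial of degree less than $9n$. The normalized curve thus consists of at most $Cn$ arcs of total length at most $Cn^2$, and has a $1/n$-net of size $Cn^3$.

Bernstein's inequality and a union bound prove the claim for all pairs from these nets and the fixed basis. The bound $\|f\|_n\le C\|f\|$ extends it to all the basis vectors. Since $\dim\mathcal V_\eta\le6$, the lemma follows. ∎

### S2.3. Proposition 1

*Proof.* We have $\mathcal K\ge\min\{1,v(\mu)\}/M$, so we may assume $v(\mu)\le c_0$. Let $\mu_1,\ldots,\mu_m$ be the signal eigenvalues and put $\kappa_i=i\mu$. Partial fractions give

$$
1-\sum_{i=1}^mc_i\frac{\lambda}{\lambda+\kappa_i}=\prod_{j=1}^m\frac{1-\lambda/\mu_j}{1+\lambda/\kappa_j},\qquad
c_i=\frac{\prod_j(1+\kappa_i/\mu_j)}{\prod_{j\ne i}(1-i/j)}.
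$$

Thus $|c_i|\le C_m$, and $\sum_ic_iF_{\kappa_i}$ fixes $g_1$ and $g_2$. Apply $\sum_ic_i\widehat g_{\eta(\kappa_i)}$ to $T$ and $Y$, returning zero scores if a penalty is not in the signed set. Since $v(\kappa_i)\le v(\mu)$, Lemma 2 bounds the risk by $C_m\{v(\mu)+e^{-c\sqrt n}\}\le C_m\mathcal K$.

When $m=1$, these scores span $\widehat{\mathcal S}_{\eta(\mu)}$, and Theorem 2(a) applies. The penalty is positive when $\operatorname{tr}F_\mu<n$. ∎

### S2.4. Theorem 3

Put $\phi=q/n$ and $\rho=\phi\ell^2\sim n^{-\alpha}$. Conditions (2) give $\ell=o(\rho^{1/4})$ and $n\rho/\log n\to\infty$.

*Proof.* Assumption 1 holds with an absolute constant, and (3) holds with fixed $\Delta>0$. Since $v(1)\asymp v(2)\asymp\rho$, we have $\mathcal K\asymp\rho$. Theorem 1 and Proposition 1 show that the best risk has this order.

For (a), apply Lemma 4 below to $Y$. The first three coordinates of $f=(1+\kappa)\widehat g_\eta(Y)$ are

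$$
\Big(1,\;1,\;1+\frac{\kappa}{2+\kappa}\Big)+O_p(n^{-1/2}).
$$

Hence, uniformly in $\eta$ and with probability tending to one, $\|P_{\mathcal G}f\|\le3$ and

$$
\|(I-P_{\mathcal G})f\|^2\ge c\min(1,\kappa^2)+\frac{c\rho}{(\ell+\kappa)^2}-O_p(n^{-1}).
$$

Considering $\kappa\le\rho^{1/4}$ and $\kappa>\rho^{1/4}$ shows that this is at least $c\rho^{1/2}$. If $\beta>0$, then also $\kappa^2\ge\phi\rho/2$. If $\beta<0$, then $\phi\rho\le\rho^{1/2}$. The squared sine of the angle between $f$ and $\mathcal G$ is therefore at least $c\min(1,\rho^{1/2}+\phi\rho)$. Since $f\in\widehat{\mathcal S}_\eta$, inequality (3) proves (a).

For (b), we have $m=\mu=1$ and $\operatorname{tr}F_1/n\le3/n+\phi\ell\to0$. Proposition 1 and Theorem 1 give the rate for COMPACT. Theorem 2(b) gives the upper bound for separate tuning.

By (10) and (11), the separately tuned treatment fit has squared error $O_p(\rho^{1/2})$. The first conclusion of Lemma 4 then forces $\kappa=O_p(\rho^{1/4})$ at the selected penalty. By its second conclusion, with probability at least $1/2$, this fit has norm at most two and a component orthogonal to $\mathcal G$ with squared norm at least $c\rho^{1/2}$. Inequality (3) gives the matching lower bound. ∎

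**Lemma 4.** *For the proxies in Section 2, let $W=\theta^\top(z_1,z_2,z_3)+\varepsilon$, with fixed $\theta$ and independent $\varepsilon\sim N(0,1)$. Let h denote the first three coordinates and t the rest. For $\eta>0$, put*

$$
\Xi=Z_{\rm t}Z_{\rm t}^\top/n,\qquad A=\ell\Xi+\eta I,\qquad \kappa=n/\operatorname{tr}A^{-1}.
$$

*Uniformly in $\eta>0$, the coefficients of $\widehat g_\eta(W)$ satisfy*

$$
\widehat\theta_{\rm h}=F_{\kappa,\rm h}\theta+\frac{O_p(n^{-1/2})}{1+\kappa},\qquad
|\widehat\theta_{\rm t}|^2\ge\frac{\{1-o_p(1)\}\rho}{(\ell+\kappa)^2}.
$$

*If $\beta>0$, then also $\kappa\ge\{1-o_p(1)\}\phi\ell$.*

*Proof.* Put $\bar\phi=\max(1,\phi)$. Since $\phi$ tends to zero or infinity, all $\min(q,n)$ nonzero eigenvalues of $\Xi$ equal $\{1+o_p(1)\}\bar\phi$. If $\beta<0$, then $\eta\le\kappa\le\eta/(1-\phi)$. If $\beta>0$, then $\kappa=\{1+o_p(1)\}(\ell\phi+\eta)$. In either case, $\|\kappa A^{-1}\|\le2$ with probability tending to one, and $\ell\bar\phi+\eta\le\{1+o_p(1)\}(\ell+\kappa)$.

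The $n\times4$ matrix $V=(Z_{\rm h},\boldsymbol\varepsilon)$ is independent of $\Xi$, so it remains standard Gaussian in an ordered eigenbasis of $\Xi$. In that basis, the diagonal entries of $\kappa A^{-1}$ are monotone, bounded, and have mean one. Summation by parts and Kolmogorov's maximal inequality give, uniformly in $\eta$,

$$
\kappa V^\top A^{-1}V/n=I+O_p(n^{-1/2}).
$$

Substitution in the ridge equation

$$
(\Sigma_{\rm h}^{-1}+Z_{\rm h}^\top A^{-1}Z_{\rm h}/n)\widehat\theta_{\rm h}=Z_{\rm h}^\top A^{-1}\mathbf W/n
$$

proves the first conclusion.

For the second, let $\mathbf r=\mathbf W-Z_{\rm h}\widehat\theta_{\rm h}$, so that $|\widehat\theta_{\rm t}|^2=\ell^2\mathbf r^\top A^{-1}\Xi A^{-1}\mathbf r/n$. Let $P$ project onto the range of $\Xi$. Then $V^\top PV/\min(q,n)\to I$ in probability, and $\mathbf r=Vh$ for a vector $h$ whose last coordinate is one. Consequently,

$$
|\widehat\theta_{\rm t}|^2\ge\{1-o_p(1)\}\frac{\ell^2\bar\phi\min(\phi,1)}{(\ell\bar\phi+\eta)^2}\ge\frac{\{1-o_p(1)\}\rho}{(\ell+\kappa)^2}.\qquad ∎
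$$

### S2.5. Theorem 4

*Proof.* The case $\theta=0$ follows by letting $\eta\to\infty$. Otherwise, $B(\kappa)=|(I-F_\kappa)\theta|^2$ increases from zero, while $v(\kappa)$ decreases to zero. Choose $\kappa$ such that $v(\kappa)=t$ and $B=B(\kappa)=\sigma^2t$. Write $F_j$ for the diagonal entries of $F_\kappa$, and put $V=nt$.

Average any predictor over $Q$ and its randomization, and apply Lemma 1 with $N=n$, $u=\theta\varepsilon/\sigma^2$ and

$$
a_{jl}=\theta_j(1-F_j)^2F_l^2/V.
$$

Then $\sum_j\theta_jb_j\ge B(1-1/V)$ and $\sum_jb_j^2\le B$. Independence of $\varepsilon$ and $z$ gives

$$
\Big\|\sum_{j\ne l}a_{jl}s_{ijl}\Big\|^2=\sum_{j\ne l}a_{jl}^2(1-r_{jl})^2+\frac{\theta_l^2\sum_{j\ne l}a_{jl}^2r_{jl}^2+\big(\sum_{j\ne l}a_{jl}\theta_j\big)^2}{\sigma^2}.
$$

We use the identities

$$
(1-F_j)F_l(1-r_{jl})=F_l-F_j,\qquad (1-F_j)F_lr_{jl}=F_j(1-F_l).
$$

Both right sides have absolute value at most one. After summing over $l$, the three terms above are therefore at most $B/V$, $B^2/(\sigma^2V^2)$ and $B^2/(\sigma^2V)$. Inequality (8) gives

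$$
R^*\ge\frac{(t-1/n)_+^2}{1+2t+3/n}.
$$

Since $R^*\to0$, we obtain $t\to0$ and $t\le\{1+o(1)\}(R^*)^{1/2}+1/n$.

In Lemma 2, the residual $r$ is jointly Gaussian with $z$ and has variance $\sigma^2+B$. Hence $\operatorname{var}(z_jr)\le\sigma^2+2B$, and

$$
\mathbb E|F\theta-\theta+F\xi|^2\le B+t(\sigma^2+2B)=2\sigma^2t(1+t).
$$

Minkowski's inequality and Lemma 2 give $R_{\rm ridge}\le\{2+o(1)\}t+Ce^{-c\sqrt n}$. This proves the upper bound.

For sharpness, use the proxies of Section 2 with $\beta<0$. Let $W=hz_1+\varepsilon$, with $\sigma=1$ and fixed $h>0$. The rotation-invariant predictor $X^\top\mathbf X^\top\mathbf W/n$ has mean $hz_1$ and risk

$$
n^{-1}\sum_j\lambda_j^2\operatorname{var}(z_jW)=(1+h^2)\rho+O(n^{-1}).
$$

By Lemma 4, every ridge fit has squared error at least

$$
\Big\{\frac{h\kappa}{1+\kappa}-O_p(n^{-1/2})\Big\}_+^2+\frac{\{1-o_p(1)\}\rho}{(\ell+\kappa)^2}.
$$

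For $\kappa\ge\rho^{1/8}$, the first term is of larger order than $\rho^{1/2}$. For smaller $\kappa$, put $x=(\ell+\kappa)/\rho^{1/4}$. Because $\ell+n^{-1/2}=o(\rho^{1/4})$, the display is at least

$$
\{1-o_p(1)\}\rho^{1/2}\big[\{hx-o_p(1)\}_+^2+x^{-2}\big]\ge\{2h-o_p(1)\}\rho^{1/2}.
$$

Thus

$$
\liminf_{n\to\infty}\frac{R_{\rm ridge}}{(R^*)^{1/2}+n^{-1}}\ge\frac{2h}{(1+h^2)^{1/2}},
$$

which approaches two as $h\to\infty$. ∎

### S2.6. Corollary 1

*Proof.* Here $g_1=g(U)/\sqrt2$, $g_2=g(U)/\sqrt6$ and $\|g(U)\|^2=s/(1+s)\ge1/2$. The independent Gaussian errors supply the remaining conditions of Assumption 1 with an absolute constant.

Partial regression gives $\gamma(\mathcal S)-\gamma=x/(1+x)$, where $x=\|(I-P_{\mathcal S})U\|^2\le1$. Since $U-g(U)$ is orthogonal to every function of $X$,

$$
x=\frac1{1+s}+\frac32L(\mathcal S).
$$

Theorem 1 now gives the lower bound. With isotropic noise, the signal occupies the single eigenvalue $\mu=1+s$, and

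$$
v(\mu)=\frac1{4n}+\frac{p-1}{n(2+s)^2}.
$$

This gives the order of $\mathcal K$, and Proposition 1 gives the upper bound. ∎
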